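# Sharp uniqueness thresholds for a city equilibrium model, with and without teleworking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-discrete city model of Achdou, Carlier, Petit and Tonon, whose equilibrium was known to be unique when the consumption share $\theta$ is small. Let $w_0$ be the outside wage and $\sigma>0$ the noise level. Without teleworking, we prove that the equilibrium is unique for all admissible commuting costs and production functions if and only if $\theta\le w_0/(w_0+\sigma)$. With teleworking, no positive $\theta$ has this property. For $C^2$ profit functions, we then find the exact threshold under a prescribed lower bound on the semi-elasticity of labour demand. In both models, uniqueness also holds for $\theta$ close to $1$ if the city is regular (for instance convex), costs are Lipschitz and profits have a continuous positive definite Hessian.

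**Keywords:** spatial equilibria, uniqueness, gross substitutes, teleworking.

**MS Classification:** 90B85, 91B72.

## 1 Introduction

A city model predicts how wages and rents respond to a shock only if its equilibrium is determinate. This cannot be taken for granted. Multiple equilibria are a prominent feature of the model of Fujita and Ogawa [8], and the general results of Lucas and Rossi-Hansberg [10] and Carlier and Ekeland [6] concern existence. Remote work has renewed the question. Equilibrium is unique in the model of Behrens et al. [4], whereas Monte et al. [11] obtain several stationary equilibria from an externality between commuters.

Achdou, Carlier, Petit and Tonon [1] introduced a model without production externalities, in which $N$ firms hire workers spread over a city of arbitrary shape. Workers spend a share $\theta$ of their revenue on consumption, may stay at home for a wage $w_0$, and are subject to Gumbel shocks of size $\sigma$. Set $\alpha=\theta/(1-\theta)$. Equilibria always exist, and [1, Theorem 3.3] gives uniqueness when profits are $C^2$ and
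$$\alpha\le\alpha_0:=\frac{w_0\nu}{N},\tag{1.1}$$
where $\nu>0$ is the least second derivative of the profit functions on an a priori range of wages. With teleworking, the corresponding bound in [1, Appendix B] is $w_0\nu/(2N)$. To our knowledge, these are the only uniqueness results for this model, and no example of multiplicity was known. They are perturbative: in the first simulation of [1], where $\theta$ runs from $0$ to $0.99$, condition (1.1) requires $\theta<0.005$.

We determine how far uniqueness extends. Without teleworking, it holds whenever
$$\theta\le\frac{w_0}{w_0+\sigma},$$
under the sole assumptions used for existence. The bound involves neither the technologies, nor the geography, nor the number of firms. For each larger $\theta$, suitable commuting costs give at least three equilibria with power production functions, and a continuum with other production functions. With teleworking, multiplicity can occur for every $\theta>0$. For $C^2$ profits, we compute the exact threshold under a lower bound $\delta$ on the semi-elasticity of labour demand. In terms of $\alpha$ it exceeds $8\delta w_0$, which enlarges the range in [1] by a factor of at least $16N$. Finally, under regularity assumptions on the city, the costs and the profits, uniqueness holds again for $\theta$ near $1$. In particular, the first simulation of [1] has a unique equilibrium for every $\theta\in[0,1)$.

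We first fix the utility level and then adjust the population. This passage from the open to the closed city is classical (Wheaton [12], Fujita [7]), and Lanzara and Santacesaria [9] use it in a different semi-discrete model. Our comparison arguments belong to the theory of gross substitutes, see Arrow et al. [3] and Berry et al. [5]. Labour supply in the closed city need not satisfy gross substitution, and the point is that in the open city it does when $\alpha\sigma\le w_0$. Sharpness is understood as in Allen et al. [2]: a condition is necessary if uniqueness is to hold for all data in the class considered.

Section 2 recalls the model. Section 3 treats the city without teleworking, including the case without noise, and section 4 treats teleworking. Section 5 deals with $\theta$ near $1$ and with the simulations of [1]. The production functions needed for the examples are built in the appendix.

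## 2 The model

### 2.1 Setting and assumptions

We use a notation that covers both models of [1]. The city is a compact set $X\subset\mathbb R^d$ of Lebesgue measure $|X|>0$. There are $n$ jobs, with wages $w\in\Omega:=(0,\infty)^n$ and commuting costs $c_1,\dots,c_n\in C(X)$. The index $0$ stands for staying at home, with $c_0=0$ and a fixed wage $w_0>0$. In the *basic model*, each firm offers one on-site job and $n=N$. In the *teleworking model*, each firm also offers a remote job with zero commuting cost, and $n=2N$.

**Firms.** In the basic model, a production function $f_i:\mathbb R_+\to\mathbb R_+$ is *admissible* if it is continuous, increasing, strictly concave and $C^1$ on $(0,\infty)$, with
$$f_i(0)=0,\qquad f_i(\infty)=\infty,\qquad f_i'(0^+)=\infty,\qquad f_i'(\infty)=0.$$
The profit is $\pi_i(s)=\sup_{l\ge0}\{f_i(l)-sl\}$. The labour demand $L_i=-\pi_i'=(f_i')^{-1}$ is strictly decreasing.

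In the teleworking model, $f_i:\mathbb R_+^2\to\mathbb R_+$ depends on on-site and remote labour. It is *admissible* if it is continuous, strictly concave, increasing in each variable and $C^1$ on $(0,\infty)^2$, vanishes at $0$, is $o(|l|)$ at infinity, and tends to infinity with either variable when the other is fixed and positive. Its profit is $\pi_i(z)=\sup_{l\in\mathbb R_+^2}\{f_i(l)-z\cdot l\}$.

Production functions are always assumed admissible. Let $\Pi(w)$ be the sum of the profits and $L=-\nabla\Pi$ the vector of labour demands. In both models, $\Pi$ is nonnegative, convex and $C^1$ on $\Omega$, and tends to $+\infty$ at every point of $\partial\Omega$ (see [1, sections 2.1 and 4]).

**Workers.** Except in paragraph 3.4, we take $\sigma>0$. The revenue at $x$ and the probability of choosing option $j$ are
$$R(x,w)=\sigma\log\sum_{j=0}^n e^{(w_j-c_j(x))/\sigma},\qquad p_j(x,w)=e^{(w_j-c_j(x)-R(x,w))/\sigma}.$$
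Thus $R>w_0$, and $p_j=\partial R/\partial w_j$ for $j\ge1$. Utility is $C^\theta S^{1-\theta}$, where $C$ is consumption, $S$ is housing and $\theta\in[0,1)$. As shown in [1], the housing market then leads to the residential density
$$\mu_w(x)=\frac{R(x,w)^\alpha}{Z(w)},\qquad Z(w)=\int_XR(x,w)^\alpha\,dx,\qquad\alpha=\frac\theta{1-\theta}.$$
We write $\mathbb E_w$ for integration against $\mu_w$, and we set
$$h=\frac\alpha R,\qquad q=1-p_0=1-e^{-(R-w_0)/\sigma}.$$

### 2.2 Equilibria

**Definition 2.1.** A vector $w\in\Omega$ is an equilibrium if $L_j(w)=\mathbb E_w[p_j(\cdot,w)]$ for $j=1,\dots,n$.

We recall the a priori bound of [1, Lemma 3.1]. An equilibrium $w$ minimizes the convex function $z\mapsto\Pi(z)+\mathbb E_w[R(\cdot,z)]$. Comparing with $z=(w_0,\dots,w_0)$ and setting $M=\max_j\|c_j\|_\infty$, we get
$$\Pi(w)+\max_{j\ge1}w_j\le\overline w:=w_0+2M+\Pi(w_0,\dots,w_0)+\sigma\log(n+1).\tag{2.1}$$
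All equilibria therefore lie in a box $[\underline w,\overline w]^n\subset\Omega$ that does not depend on $\theta$. The constant $\nu$ of [1] is the least eigenvalue of $D^2\Pi$ on such a box.

## 3 Uniqueness and multiplicity

### 3.1 Reduction to a scalar equation

This paragraph applies to both models. Define
$$\Psi(w)=\frac1{1+\alpha}\int_XR^{1+\alpha}\,dx,\qquad S_j(w)=\int_XR^\alpha p_j\,dx\quad(0\le j\le n).$$
Then $\partial_j\Psi=S_j$ for $j\ge1$, and $\sum_{j=0}^nS_j=Z$. For $v\in\mathbb R^n$, a second differentiation gives
$$\frac{D^2\Psi(w)v\cdot v}{Z(w)}=\mathbb E_w\Big[\frac1\sigma\sum_{j=1}^np_jv_j^2+\Big(h-\frac1\sigma\Big)u^2\Big],\qquad u:=\sum_{j=1}^np_jv_j.\tag{3.1}$$
By the Cauchy–Schwarz inequality,
$$u^2\le q\sum_{j=1}^np_jv_j^2.\tag{3.2}$$
Since $q<1$, the matrix $D^2\Psi$ is positive definite.

**Lemma 3.1.** *For each $\lambda>0$, the function $\Pi+\lambda\Psi$ has a unique critical point $W(\lambda)\in\Omega$, which is its minimizer. The function $m(\lambda):=\lambda Z(W(\lambda))$ is continuous, with $m(0^+)=0$ and $m(\infty)=\infty$. The map $W$ is a bijection from $\{m=1\}$ onto the set of equilibria, with inverse $w\mapsto1/Z(w)$. In particular, equilibria exist.*

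*Proof.* The function $\Pi+\lambda\Psi$ is strictly convex. It tends to $+\infty$ at $\partial\Omega$ and at infinity, locally uniformly in $\lambda$. Hence $W$ is well defined and continuous. A vector $w$ is an equilibrium exactly when $\nabla\Pi(w)+\nabla\Psi(w)/Z(w)=0$, that is, when $w=W(1/Z(w))$. This gives the bijection.

We have $m(\lambda)\ge\lambda|X|w_0^\alpha$, so $m(\infty)=\infty$. For $\lambda\le1$, minimality gives $\lambda\Psi(W(\lambda))\le C:=(\Pi+\Psi)(1,\dots,1)$. Hölder's inequality then yields
$$m(\lambda)\le(\lambda|X|)^{\frac1{1+\alpha}}\big((1+\alpha)C\big)^{\frac\alpha{1+\alpha}},$$
so $m(0^+)=0$. ∎

Here $W(\lambda)$ is the wage vector of an open city with density $\lambda R^\alpha$, and $m(\lambda)$ is its population.

### 3.2 The regime of uniqueness

We now turn to the basic model. The key identity is
$$S_j(w)=e^{w_j/\sigma}\int_Xe^{-c_j(x)/\sigma}\varphi(R(x,w))\,dx,\qquad\varphi(r):=r^\alpha e^{-r/\sigma}.\tag{3.3}$$
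A rise in a competing wage attracts residents, through $r^\alpha$, and diverts them from option $j$, through $e^{-r/\sigma}$. If $\alpha\sigma\le w_0$, the second effect always prevails. An elastic labour demand can also offset a moderate excess of the first.

**Theorem 3.2.** *In the basic model, the equilibrium is unique whenever*
$$\theta\le\frac{w_0}{w_0+\sigma}.$$
*More generally, let $\delta\ge0$. Suppose that, for each $i$, the function $s\mapsto e^{\delta s}L_i(s)$ is nonincreasing on an interval $I_i$ containing the $i$-th coordinate of every equilibrium. Then the equilibrium is unique whenever*
$$\alpha\le w_0\Big(\frac1\sigma+\delta\Big).\tag{3.4}$$

The first assertion is the case $\delta=0$, in which the hypothesis on $L_i$ always holds. Under the assumptions of [1, Theorem 3.3], one may take $\delta=\nu$ and $I_i=\{s\in[\underline w,\overline w]:L_i(s)\le1\}$, since $-L_i'\ge\nu\ge\nu L_i$ there. Condition (1.1) is then replaced by $\alpha\le w_0/\sigma+N\alpha_0$.

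*Proof.* Suppose that $w\ne w'$ are equilibria. By Lemma 3.1, we may label them so that $w=W(\lambda)$ and $w'=W(\lambda')$, with $m(\lambda)=m(\lambda')=1$ and $\lambda'=e^t\lambda$ for some $t>0$. With the convention $t/0=+\infty$, set
$$a_j=\max\{w_j-t/\delta,\ \min(w_j,w_j')\},\qquad\mathcal B=\prod_{j=1}^N[a_j,w_j].$$
This is a compact box in $\Omega$, possibly degenerate, and $[a_j,w_j]\subset I_j$.

**Step 1: supply on the faces of $\mathcal B$.** For $z\in\mathcal B$, we have $0\le R(x,w)-R(x,z)\le t/\delta$. By (3.4),
$$-\frac1\sigma\le(\log\varphi)'(r)=\frac\alpha r-\frac1\sigma\le\delta\qquad\text{for }r\ge w_0.$$
It follows that
$$e^{-t}\le\frac{\varphi(R(x,z))}{\varphi(R(x,w))}\le e^{t/(\delta\sigma)}.$$
Writing $z_0=w_0$, we deduce from (3.3) that
$$z_j=w_j\ \Longrightarrow\ \lambda'S_j(z)\ge\lambda S_j(w)\qquad(0\le j\le N),\tag{3.5}$$
$$z_j=w_j-t/\delta\ \Longrightarrow\ S_j(z)\le S_j(w)\qquad(1\le j\le N).\tag{3.6}$$
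The second case can only occur if $\delta>0$.

**Step 2: $w'$ belongs to $\mathcal B$.** Let $z$ minimize $F=\Pi+\lambda'\Psi$ on $\mathcal B$. Recall that $\partial_jF(z)=\lambda'S_j(z)-L_j(z_j)$ and $\lambda S_j(w)=L_j(w_j)$.

If $\partial_jF(z)<0$, minimality forces $z_j=w_j$. Then (3.5) gives $\partial_jF(z)\ge0$, so this case is impossible.

If $\partial_jF(z)>0$, minimality forces $z_j=a_j$. We cannot have $z_j=w_j-t/\delta$, because (3.6) and the hypothesis on $L_j$ would give
$$\lambda'S_j(z)\le e^tL_j(w_j)\le L_j(z_j).$$
Hence $z_j=\min(w_j,w_j')\le w_j'$.

We conclude that $\nabla F(z)\cdot(w'-z)\ge0$, so $F(w')\ge F(z)$ by convexity. Since $w'$ is the only minimizer of $F$ on $\Omega$, we get $w'=z\in\mathcal B$.

**Step 3: counting the population.** Both equilibria have population one, so
$$\lambda'S_0(w')+\sum_{j=1}^NL_j(w_j')=1=\lambda S_0(w)+\sum_{j=1}^NL_j(w_j).$$
By (3.5) with $j=0$, and since $w'\le w$, each term on the left is at least the corresponding term on the right. All these inequalities are therefore equalities. As each $L_j$ is strictly decreasing, $w'=w$, a contradiction. ∎

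### 3.3 Multiplicity beyond the threshold

Our examples have identical firms at one point $y\in X$, a centre where commuting is free, and a suburb where it costs $C$. The following lemma holds in both models.

**Lemma 3.3.** *Fix $w\in\Omega$, $y\in X$, $C>0$ and $t\in(0,1)$. There is $\rho>0$ such that, if every on-site job has the cost*
$$c^k(x)=C\min\{1,\ k(|x-y|-\rho)_+\},\tag{3.7}$$
*then $\mathbb E_w[g(c^k)]\to(1-t)g(0)+tg(C)$ as $k\to\infty$, for every continuous function $g$ on $[0,C]$.*

*Proof.* The revenue is a continuous positive function $r(c)$ of the common cost $c$. The measure $a$ of $\{x\in X:|x-y|\le\rho\}$ varies continuously from $0$ to $|X|$ as $\rho$ increases. Choose $\rho$ so that
$$t\,a\,r(0)^\alpha=(1-t)(|X|-a)\,r(C)^\alpha.$$
The claim follows by dominated convergence in $\int_Xg(c^k)r(c^k)^\alpha\big/\int_Xr(c^k)^\alpha$. ∎

**Theorem 3.4.** *Consider the basic model with $\theta>w_0/(w_0+\sigma)$. Let $X$, $N$ and $\beta\in(0,1)$ be arbitrary. There is a cost of the form (3.7), common to all firms, such that:*

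*(i) for some $A>0$, the production functions $f_i(l)=Al^\beta$ give at least three equilibria;*

*(ii) for some admissible $f$, smooth on $(0,\infty)$ with $f''<0$, the choice $f_i=f$ gives a continuum of equilibria.*

*Proof.* **Step 1: a decreasing labour supply.** For a common cost and $w=(s,\dots,s)$, let $\Sigma(s)=\mathbb E_w[q]\in(0,1)$ be the total labour supply. If all firms have the demand $L$, then $w$ is an equilibrium exactly when $NL(s)=\Sigma(s)$. Since $\partial_sR=q$ and $\partial_sq=q(1-q)/\sigma$,
$$\Sigma'(s)=\frac1\sigma\mathbb E_w[q(1-q)]+\mathbb E_w[hq^2]-\mathbb E_w[q]\,\mathbb E_w[hq].\tag{3.8}$$
As $\alpha\sigma>w_0$, we can choose $r>w_0$ and $t\in(0,1)$ with $(1-t)\alpha/r>1/\sigma$. Define $b\in\mathbb R$ and $q_*\in(0,1)$ by
$$e^{w_0/\sigma}+Ne^{b/\sigma}=e^{r/\sigma},\qquad q_*=1-e^{-(r-w_0)/\sigma}.\tag{3.9}$$

For large $s$, apply Lemma 3.3 with $C=s-b$. At cost $C$, we have $(q,h)=(q_*,\alpha/r)$. At cost $0$, we have $(q,h)\to(1,0)$ as $s\to\infty$. If we let first $k$ and then $s$ tend to infinity, (3.8) therefore converges to
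$$t\,q_*(1-q_*)\Big(\frac1\sigma-(1-t)\frac\alpha r\Big)=:-2\varepsilon<0.$$
We can thus fix a wage $s^*>1/((1-\beta)\varepsilon)$ and a cost (3.7) for which $\Sigma'(s^*)<-\varepsilon$. Since $\Sigma<1$,
$$\frac{s^*\Sigma'(s^*)}{\Sigma(s^*)}<-\frac1{1-\beta}.\tag{3.10}$$

**Step 2: choice of the production function.** For (i), the demand is $L(s)=(A\beta/s)^{1/(1-\beta)}$. Choose $A$ so that $NL(s^*)=\Sigma(s^*)$. By (3.10), the function $\Sigma-NL$ has a negative derivative at its zero $s^*$. It tends to $-\infty$ at $0$ and to $1$ at infinity, so it has another zero on each side of $s^*$.

For (ii), apply Lemma A with $\delta=0$, $l^*=\Sigma(s^*)/N$, and a function $\eta$ equal to $-\Sigma'/\Sigma>0$ near $s^*$. Then $NL=\Sigma$ on a neighbourhood of $s^*$. ∎

In these examples, a wage rise moves residents to the suburb, where it is larger in relative terms. Participation is lower there, and total employment falls.

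### 3.4 The case without noise

For $\sigma=0$, the revenue is $R_0(x,w)=\max_{0\le j\le N}(w_j-c_j(x))$. We define $Z$ and $\mu_w$ from $R_0$, and set $V_j(w)=\{x\in X:w_j-c_j(x)=R_0(x,w)\}$. We call $w\in\Omega$ an equilibrium if workers can be assigned to optimal options so as to clear the market. This means that there are measurable functions $p_0,\dots,p_N\ge0$ such that
$$\sum_{j=0}^Np_j=1,\qquad p_j=0\text{ outside }V_j(w),\qquad L_j(w_j)=\int_Xp_j\mu_w\quad(j\ge1).\tag{3.11}$$
This agrees with the definition in [1, section 3.3] when the level sets of $c_i-c_j$, $0\le i<j\le N$, are negligible. With ties, the interval conditions used there follow from (3.11) but may be weaker, and our statement concerns (3.11).

**Proposition 3.5.** *In the basic model with $\sigma=0$, there is exactly one equilibrium wage vector in the sense of (3.11), for every $\theta\in[0,1)$.*

*Proof.* For existence we follow [1, Proposition 3.4]. By (2.1), along a sequence $\sigma\to0$, equilibria converge to some $w\in\Omega$, their densities converge uniformly to $\mu_w$, and their choice probabilities converge weakly-$*$ in $L^\infty(X)$. Outside $V_j(w)$, the $j$-th probability tends pointwise to $0$. The limits satisfy (3.11).

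Let $(w,p)$ and $(w',p')$ be equilibria, labelled so that $Z(w')\le Z(w)$. Write $l_j=\int_Xp_j\mu_w$ and $l_j'=\int_Xp_j'\mu_{w'}$. With $w_0'=w_0$, let $\Delta=\max_{0\le j\le N}(w_j'-w_j)\ge0$, and let $J$ be the set of indices attaining this maximum.

If $p_j(x)>0$ for some $j\in J$, then $R_0(x,w')=R_0(x,w)+\Delta$, and only options in $J$ are optimal at $(x,w')$. Hence $\sum_{j\in J}p_j'(x)=1$ and $\mu_{w'}(x)\ge\mu_w(x)$. Integrating gives
$$\sum_{j\in J}l_j'\ge\sum_{j\in J}l_j.$$
If $\Delta>0$, then $0\notin J$ and $l_j'<l_j$ for all $j\in J$, which is impossible. So $\Delta=0$, $0\in J$, and $l_j'>l_j$ for all $j\notin J$. Both populations equal one, so $J$ contains every index and $w'=w$. ∎

## 4 The teleworking model

A firm's demands for on-site and remote labour each depend on both wages, so the comparison argument of Theorem 3.2 no longer applies. We study the slope of $m$ instead. In this section $\Pi$ is of class $C^2$, as in the argument of [1, Appendix B]. For $\delta>0$, we consider the following lower bound on the semi-elasticity of demand:
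$$D^2\Pi(w)\ge\delta\,\mathrm{diag}(L_1(w),\dots,L_n(w)).\tag{4.1}$$
At an equilibrium all the $L_j$ are less than $1$, so (4.1) holds there with $\delta=\nu$ in the setting of [1]. Define
$$\gamma_\delta(r)=\delta+\frac{\delta+1/\sigma}{e^{(r-w_0)/\sigma}-1}\quad(r>w_0),\qquad\text{so that}\qquad\gamma_\delta(R)=\frac{\delta+1/\sigma}{q}-\frac1\sigma.$$

**Lemma 4.1.** *Consider either model, with $\Pi\in C^2(\Omega)$. For an equilibrium $w$, let $v$ be the solution of*
$$Hv=L(w),\qquad H:=D^2\Pi(w)+D^2\Psi(w)/Z(w),$$
*and set $T(w)=\mathbb E_w[hu]$, with $u$ as in (3.1).*

*(i) If $T<1$ at every equilibrium, the equilibrium is unique. If $T>1$ at some equilibrium, there are at least three.*

*(ii) If (4.1) holds at $w$, then for every $\tau>0$,*
$$T(w)\le\mathbb E_w\Big[\frac{(h+\tau)^2}{4\tau\,(h+\gamma_\delta(R))}\Big].\tag{4.2}$$

*Proof.* By the implicit function theorem, $W$ and $m$ are $C^1$. At $\lambda=1/Z(w)$, differentiating $\nabla\Pi(W)+\lambda\nabla\Psi(W)=0$ gives $\lambda W'(\lambda)=-v$. Therefore
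$$\lambda m'(\lambda)=1-\lambda\nabla Z(w)\cdot v=1-T(w).$$
If $m'>0$ at every solution of $m=1$, there is only one solution. If $m'<0$ at some solution, the limits in Lemma 3.1 provide another on each side. This proves (i).

For (ii), introduce the quadratic form
$$Q_\delta(v):=\delta\sum_{j=1}^n\mathbb E_w[p_j]v_j^2+\frac{D^2\Psi(w)v\cdot v}{Z(w)}=\mathbb E_w\Big[\Big(\delta+\frac1\sigma\Big)\sum_{j=1}^np_jv_j^2+\Big(h-\frac1\sigma\Big)u^2\Big].\tag{4.3}$$
The equilibrium condition, (4.1) and (3.2) give
$$\mathbb E_w[u]=L(w)\cdot v=Hv\cdot v\ge Q_\delta(v)\ge\mathbb E_w\big[(h+\gamma_\delta(R))u^2\big].$$
Hence $T(w)\le\mathbb E_w\big[(h+\tau)u-\tau(h+\gamma_\delta(R))u^2\big]$. Maximizing the integrand over $u\in\mathbb R$ gives (4.2). ∎

The threshold for the teleworking model is
$$\alpha^*:=4\inf_{r>r_N}r\Big(\delta+\sqrt{\delta\,\gamma_\delta(r)}\Big),\qquad r_N:=\sigma\log\big(e^{w_0/\sigma}+N\big).\tag{4.4}$$

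**Theorem 4.2.** *Consider the teleworking model, and fix $X$, $N$, $w_0$, $\sigma$ and $\delta>0$.*

*(i) Let $\alpha\le\alpha^*$. If $\Pi$ is $C^2$ and (4.1) holds at every equilibrium, then the equilibrium is unique.*

*(ii) Let $\alpha>\alpha^*$. There are a commuting cost of the form (3.7) and an admissible production function, both common to all firms, for which $\Pi$ is smooth, (4.1) holds on all of $\Omega$, and there are at least three equilibria. The production function is smooth with negative definite Hessian on $(0,\infty)^2$.*

Since $\gamma_\delta>\delta$, we have $\alpha^*\ge8\delta r_N>8\delta w_0$. With $\delta=\nu$, this exceeds $16N$ times the bound of [1]. Fixing $r$ in (4.4) shows that $\alpha^*\to8\delta w_0$ as $\sigma\to0$, and that $\alpha^*\to0$ as $\delta\to0$. Part (ii) therefore gives multiple equilibria for every $\theta>0$ and every $\sigma>0$.

*Proof.* **Step 1: uniqueness.** Let $w$ be an equilibrium and write $\gamma=\gamma_\delta(R)$. The $N$ remote wages are positive, so $R>r_N$. The assumption $\alpha\le\alpha^*$ then gives $h\le4\delta+4\sqrt{\delta\gamma}$ on $X$. By compactness, we can choose $\tau$ with $4\delta<\tau<4\min_X\gamma$. Then
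$$h-\tau<4\sqrt{\delta\gamma}<2\sqrt{\tau\gamma},\qquad\tau-h\le\tau<2\sqrt{\tau\gamma}.$$
Thus $(h-\tau)^2<4\tau\gamma$, which is the same as $(h+\tau)^2<4\tau(h+\gamma)$. By (4.2), $T(w)<1$, and (i) follows from Lemma 4.1.

**Step 2: a two-point computation.** Now let $\alpha>\alpha^*$. By continuity in $\delta$, there are $r>r_N$ and $\delta'>\delta$ such that
$$h_*:=\alpha/r>4\delta'+4\sqrt{\delta'\gamma_{\delta'}(r)}.$$
Put $g=h_*+\gamma_{\delta'}(r)$. Then $h_*>4\delta'$ and $(h_*+4\delta')^2>16\delta'g$, so
$$t:=\frac{2\sqrt{\delta'g}}{h_*}<\frac{h_*+4\delta'}{2h_*}<1.$$
For $u_1=1/(2\delta')$ and $u_2=1/(th_*)$, we compute
$$(1-t)(u_1-\delta'u_1^2)+t(u_2-gu_2^2)=\frac{h_*+4\delta'-4\sqrt{\delta'g}}{4\delta'h_*}>0.$$
After increasing $u_2$ slightly, we obtain
$$(1-t)u_1+tu_2>(1-t)\delta'u_1^2+tgu_2^2,\qquad th_*u_2>1.\tag{4.5}$$

**Step 3: the commuting cost.** Define $b$ and $q_*$ from $r$ by (3.9). Since $r>r_N$, we have $b>0$. Let $w$ be the wage vector in which each firm pays $s$ on site and $b$ remotely. Set $\xi=(u_1,u_2/q_*)$ and $v=(\xi,\dots,\xi)\in\mathbb R^{2N}$, and apply Lemma 3.3 with $C=2s$.

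As $s\to\infty$, the triple $\big(h,\,u,\,\sum_jp_jv_j^2\big)$ tends to $(0,u_1,u_1^2)$ at cost $0$, and to $(h_*,u_2,u_2^2/q_*)$ at cost $C$. By (4.3) and (4.5), we can fix $s$ large, and then $k$ large, so that
$$\mathbb E_w[u]>Q_{\delta'}(v),\qquad\mathbb E_w[hu]>1.\tag{4.6}$$
None of these quantities involves the production functions.

**Step 4: the production function.** By symmetry between the firms, the vector $\bar p=(\mathbb E_w[p_j])_{1\le j\le n}$ has the form $(l,\dots,l)$ with $l\in(0,\infty)^2$. For the same reason,
$$\bar p-\big(\delta'\mathrm{diag}(\bar p)+D^2\Psi(w)/Z(w)\big)v=(\zeta,\dots,\zeta)$$
for some $\zeta\in\mathbb R^2$. By (4.6), $N\zeta\cdot\xi=\mathbb E_w[u]-Q_{\delta'}(v)>0$. Set $\omega=\zeta/\sqrt{\zeta\cdot\xi}$, so that $\omega\omega^\top\xi=\zeta$.

Lemma B provides a production function with the required regularity, for which (4.1) holds everywhere and whose profit $\pi$ satisfies
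$$-\nabla\pi(s,b)=l,\qquad D^2\pi(s,b)=\delta'\mathrm{diag}(l)+\omega\omega^\top.$$
Give it to every firm. Then $L(w)=\bar p$, so $w$ is an equilibrium, and $Hv=\bar p$. Hence $T(w)=\mathbb E_w[hu]>1$, and Lemma 4.1 gives at least three equilibria. ∎

The production functions in (ii) are built for the purpose. We do not claim that $\alpha^*$ is optimal within a parametric family such as the CES functions.

## 5 Large consumption shares and numerical examples

### 5.1 Uniqueness for $\theta$ close to one

The cost in Theorem 3.4 depends on $\theta$. For fixed regular data, the population concentrates near the maxima of $R$ as $\theta\to1$. The function $h$ is then almost constant under $\mu_w$, and (4.2) becomes effective again. We call $X$ *regular* if there is $\kappa>0$ such that $|X\cap B(x,\rho)|\ge\kappa\rho^d$ for all $x\in X$ and $\rho\in(0,1]$. Convex bodies are regular.

**Theorem 5.1.** *In either model, suppose that $X$ is regular, the costs are Lipschitz, and $\Pi$ is $C^2$ with positive definite Hessian on $\Omega$. For each $\bar\sigma>0$, there is $\theta_1<1$ such that the equilibrium is unique for all $\theta\in[\theta_1,1)$ and $\sigma\in(0,\bar\sigma]$.*

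*In the basic model, there is moreover $\sigma_0>0$ such that the equilibrium is unique for all $\theta\in[0,1)$ and $\sigma\in(0,\sigma_0]$.*

*Proof.* By (2.1), the equilibria for all $\theta$ and all $\sigma\le\bar\sigma$ lie in one compact subset of $\Omega$. There are therefore constants $\delta,\overline R>0$ such that (4.1) and $R\le\overline R$ hold at all of them. Fix such an equilibrium $w$, with $\alpha\ge1$, and set
$$U=\log\frac{\max_XR}{R}\ge0,\qquad\Lambda=-\log\Big(\frac1{|X|}\int_Xe^{-\alpha U}dx\Big)\ge0.$$

**Step 1: an explicit criterion.** Take $\tau=\alpha/\max_XR$ in (4.2), so that $h=\tau e^U$. Since $h\le\alpha/w_0$, we have $h+\gamma_\delta(R)\ge h(1+\delta w_0/\alpha)$. Hence
$$T(w)\le\frac{1+\mathbb E_w[\sinh^2(U/2)]}{1+\delta w_0/\alpha},\qquad\text{where}\qquad\sinh^2(U/2)\le\frac{U^2e^U}4\le\frac{\overline R}{4w_0}U^2.$$
The identity $\mu_w=e^{\Lambda-\alpha U}/|X|$ gives $\mu_w(\{\alpha U>\Lambda+s\})\le e^{-s}$ for $s\ge0$. Therefore
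$$\mathbb E_w[(\alpha U)^2]\le\Lambda^2+\int_0^\infty2(\Lambda+s)e^{-s}ds\le(\Lambda+2)^2.$$
It follows that $T(w)<1$ as soon as
$$(\Lambda+2)^2<\frac{4\delta w_0^2}{\overline R}\,\alpha.\tag{5.1}$$

**Step 2: a bound on $\Lambda$.** If all costs are $K$-Lipschitz, so is $R(\cdot,w)$. Then $U$ is $(K/w_0)$-Lipschitz and vanishes at some $x_0\in X$. Integrating over $X\cap B(x_0,1/\alpha)$ gives
$$\Lambda\le d\log\alpha+\frac K{w_0}+\log\frac{|X|}\kappa.$$
So (5.1) holds for $\alpha\ge\alpha_1$, with $\alpha_1$ independent of $w$ and of $\sigma\le\bar\sigma$. Lemma 4.1 gives the first assertion. For the second, take $\sigma_0=\min(\bar\sigma,w_0/\alpha_1)$ and use Theorem 3.2 when $\alpha\le\alpha_1$. ∎

### 5.2 The simulations of Achdou, Carlier, Petit and Tonon

The three tests of [1, section 5] use $N=3$, $w_0=12$, $\sigma=0.1$, $A=10^4$ and $c_i(x)=|x-y_i|/2$.

**Test 1.** Here $X=[-10,10]$, $M=8.5$ and $f_i(l)=A^{0.3}l^{0.7}$, so
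$$\pi_i(s)=0.3A\,(0.7/s)^{7/3},\qquad-L_i'(s)/L_i(s)=10/(3s).$$
We have $3.9<\pi_i(12)<4$, and hence $40<\overline w<41.2$. The bound (1.1) gives $\alpha_0\le4\pi_i''(40)<0.005$, whereas Theorem 3.2 covers all $\alpha\le120$.

For $\alpha\ge120$ we check (5.1). The costs are nonnegative, so we may take $\overline R=42$ and $\delta=10/126$, which gives $4\delta w_0^2/\overline R>1$. The function $U$ is $(1/24)$-Lipschitz, and $X$ contains an interval of length $10$ with endpoint $x_0$. Thus
$$e^{-\Lambda}\ge\frac1{20}\int_0^{10}e^{-\alpha s/24}ds\ge\frac1\alpha.$$
Since $(\log\alpha+2)^2<\alpha$ for $\alpha\ge120$, condition (5.1) holds. The equilibrium of Test 1 is therefore unique for every $\theta\in[0,1)$.

**Tests 2 and 3.** These are teleworking models on $[-10,10]$ and $[-10,10]^2$, with $M<12.1$ and
$$f_i(l)=A^{0.3}\big(l_1^{0.9}+Bl_2^{0.9}\big)^{7/9}.$$
For $B\in(0,1]$, the profit is $\pi_i(z)=0.3A\,(0.7)^{7/3}\big(z_1^{-9}+B^{10}z_2^{-9}\big)^{7/27}$. Let $l=-\nabla\pi_i(z)$, and let $s_k=z_kl_k/(z\cdot l)$ be the shares of the wage bill. Differentiation gives
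$$\big(z_jz_k\,\partial_{jk}\pi_i\big)_{j,k}=(z\cdot l)\Big(10\,\mathrm{diag}(s)-\frac{20}3ss^\top\Big)\ge\frac{10}3(z\cdot l)\,\mathrm{diag}(s).$$
So (4.1) holds at all equilibria with $\delta=10/(3\overline w)$. Since $\pi_i(12,12)<5$, we have $\overline w<52$ and $8\delta w_0>6$. Theorem 4.2 gives uniqueness for all $B\in(0,1]$ and all $\theta\le6/7$. This includes the value $\theta=0.7$ used in [1].

## Appendix

### A. Production functions with a prescribed labour demand

**Lemma A.** *Let $\delta\ge0$ and $s^*,l^*>0$. Let $\eta:(0,\infty)\to(\delta,\infty)$ be smooth, with $\eta(s)=\delta+2/s$ near $0$ and near infinity. Then*
$$L(s)=l^*\exp\Big(-\int_{s^*}^s\eta\Big)$$
*is the labour demand of an admissible production function $f$ of one variable, which is smooth on $(0,\infty)$ with $f''<0$.*

*Proof.* The function $L$ is a decreasing diffeomorphism of $(0,\infty)$, proportional to $e^{-\delta s}s^{-2}$ near each end. It is thus integrable at infinity and not at $0$. Set
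$$f(l)=\int_0^\infty\min\{l,L(s)\}\,ds.$$
This function is finite and continuous on $\mathbb R_+$, with $f(0)=0$, $f(\infty)=\infty$ and $f'=L^{-1}$ on $(0,\infty)$. All the required properties follow. ∎

### B. Two kinds of labour and a prescribed Hessian

**Lemma B.** *Let $\delta'>\delta>0$, $z^*,l\in(0,\infty)^2$ and $\omega\in\mathbb R^2$. There is an admissible production function $f$ of two variables, smooth with negative definite Hessian on $(0,\infty)^2$, whose profit $\pi$ is smooth and satisfies*
$$D^2\pi\ge\delta\,\mathrm{diag}(-\nabla\pi)\ \text{ on }(0,\infty)^2,\qquad-\nabla\pi(z^*)=l,\qquad D^2\pi(z^*)=\delta'\mathrm{diag}(l)+\omega\omega^\top.$$

*Proof.* **Step 1: the profit.** For $k=1,2$, apply Lemma A at $(z_k^*,l_k)$, with a function $\eta_k$ such that $\eta_k(z_k^*)=\delta'$. The sum $f^0$ of the two resulting functions, one in each variable, is admissible. Its profit $\pi^0$ satisfies $-\nabla\pi^0(z^*)=l$ and $D^2\pi^0(z^*)=\delta'\mathrm{diag}(l)$. Moreover, on $(0,\infty)^2$,
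$$-\nabla\pi^0\in(0,\infty)^2\quad\text{and}\quad D^2\pi^0-\delta\,\mathrm{diag}(-\nabla\pi^0)\text{ is positive definite}.\tag{B.1}$$

Let $\chi\ge0$ be smooth and equal to $1$ near $z^*$, with compact support $E\subset(0,\infty)^2$. Set
$$\pi=\pi^0+\chi\psi_\varepsilon,\qquad\psi_\varepsilon(z)=\varepsilon\sqrt{\varepsilon^2+(\omega\cdot(z-z^*))^2}-\varepsilon^2.$$
The function $\psi_\varepsilon$ is smooth and convex, with $\nabla\psi_\varepsilon(z^*)=0$ and $D^2\psi_\varepsilon(z^*)=\omega\omega^\top$. So $\pi$ has the prescribed derivatives at $z^*$.

On $E$, both $\psi_\varepsilon$ and $\nabla\psi_\varepsilon$ are uniformly $O(\varepsilon)$. Since $\chi D^2\psi_\varepsilon\ge0$, we get
$$\nabla\pi=\nabla\pi^0+O(\varepsilon),\qquad D^2\pi\ge D^2\pi^0-O(\varepsilon)I.$$
By compactness of $E$, the function $\pi$ also satisfies (B.1) for small $\varepsilon$. In particular, $D^2\pi$ is positive definite.

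**Step 2: the production function.** The map $-\nabla\pi$ is an injective local diffeomorphism of $(0,\infty)^2$ into itself. It agrees outside $E$ with the diffeomorphism $-\nabla\pi^0$, so it is proper and hence onto. For $y\in(0,\infty)^2$, define
$$f(y)=\pi(z)+z\cdot y,\qquad z=(-\nabla\pi)^{-1}(y).$$
Then $\nabla f(y)=z$ has positive entries, and $D^2f(y)=-D^2\pi(z)^{-1}$ is negative definite.

Outside the compact set $-\nabla\pi^0(E)$, we have $f=f^0$. Extend $f$ by $f^0$ on the axes. It is then continuous, increasing and strictly concave on $\mathbb R_+^2$, and it has the behaviour of $f^0$ at $0$ and at infinity, so it is admissible. Finally, $y\mapsto f(y)-z\cdot y$ is maximal at $y=-\nabla\pi(z)$, with value $\pi(z)$. Thus $\pi$ is the profit of $f$. ∎
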